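\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tini}{T_{\rm ini}}
\newcommand{\creal}{c_{\rm realized}}
\newcommand{\copt}{c_{\rm opt}}
\newcommand{\ccert}{c_{\rm cert}}

\begin{document}

\title{Self-Tuned Robust Data-Enabled Predictive Control: Sharp Cost Certificates and Minimax Open-Loop Regret Rates under Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust data-enabled predictive control (DeePC) computes inputs for an unknown linear time-invariant system from noisy data by solving a min-max problem. Huang, Zhen, Lygeros, and D\"orfler bounded the cost realized in open loop by a multiple of the min-max value, provided that the uncertainty set contains the perfect data and the slack weight is large enough. We find the best constants in this bound. We then compare both costs with the optimal cost $J^2$ for the known system, assuming in addition exact inputs and polyhedral constraints on the inputs only. If the slack weight is optimized together with the input, which is a convex problem, then the certified and realized costs are at most $(J+\sqrt2\,\omega)^2$. Here $\omega$ is the data uncertainty along the optimal trajectory alone, so persistency of excitation is not required. No open-loop controller achieves a constant below $\sqrt2$. With one more convex penalty, the excess cost is at most a universal multiple of $\omega^2+\min\{J\omega,\beta^2J^2\}$ for every compact convex uncertainty set, where $\beta$ is the noise-to-signal ratio in the worst input direction. We prove a matching minimax lower bound over the whole range of these three parameters. For output constraints, we obtain constraint satisfaction and an excess cost of order $\omega$ under a strict feasibility condition.
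\end{abstract}

\section{Introduction}\label{sec:intro}

A controller designed from data should answer two questions. What cost can be promised before the input is applied? How far is this cost from what an exact model would allow? Robust designs address the first question. Certainty-equivalent designs, which treat an estimated model as exact, have often come with the better answer to the second. For the linear quadratic regulator, the excess cost bound for robust synthesis in \cite{dean} is linear in the model error, while that for certainty equivalence in \cite{mania} is quadratic once the error is small.

We study both questions for data-enabled predictive control (DeePC) \cite{coulson}. Building on the Fundamental Lemma \cite{willems}, DeePC predicts by taking linear combinations of recorded trajectories. With noisy data, it penalizes a slack on the initial trajectory and regularizes the combination, which leads to distributional robustness \cite{coulsonreg} and practical stability \cite{berberich}. Huang, Zhen, Lygeros, and D\"orfler \cite{huang} placed such regularizers in a min-max framework called robust DeePC. Their main theorem bounds the cost $\creal$ incurred in open loop in terms of the min-max value $\copt$, when the slack weight exceeds a system-dependent threshold. Without input disturbances, their guarantee is $\creal\le2\copt$. It does not say how large $\copt$ is, or how far above the threshold the weight should be.

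Several other guarantees are available. Huang, Lygeros, and D\"orfler \cite[Thm.~III.3]{kernel} obtained a certificate with constant one, up to a prediction error, for a kernelized scheme with unsquared norms. They do not compare it with the model-based optimum. Xu et al.\ \cite{xu} solved a worst-case tracking problem exactly for noise-free offline data. Suboptimality bounds for other robust designs, with sufficiently exciting data and small errors, appear in \cite{xue,furieri,guo}, and continuity of the input of a regularized scheme with respect to the noise is shown in \cite{inherent}. Lower bounds are known in statistical settings with state measurements, both for the linear quadratic regulator \cite{lee} and for predictive control \cite{he}. To our knowledge, matching upper and lower bounds have not been given for DeePC with bounded errors in both the data matrices and the initial trajectory.

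This paper provides such bounds. We first replace the factor $2$ of \cite{huang} by the best possible factor, for every slack weight, and do the same for the disturbance term (Proposition~\ref{prop:cert}). We then let the min-max problem choose its own slack weight. The main result (Theorem~\ref{thm:main}) keeps the conditions of \cite{huang} on the uncertainty set and the weight, and drops the rank condition on the data. It assumes exact inputs and constraints on the inputs only. It gives a computable certificate $\ccert\le2\copt$ with
\[
J\le\sqrt{\creal}\le\sqrt{\ccert}\le J+\sqrt2\,\omega ,
\]
where $J^2$ is the model-based optimal cost and $\omega$ measures the data uncertainty along the optimal trajectory. A variant with one extra convex penalty satisfies
\[
\creal-J^2\le272\left(\omega^2+\min\{J\omega,\beta^2J^2\}\right),
\]
where $\beta\in[0,\infty]$ is a noise-to-signal ratio. The controller needs none of $J,\omega,\beta$. If the weighted slack dominates the prediction error, then the extra penalty is unnecessary and the constant is $12$. Theorem~\ref{thm:lower} shows that no open-loop controller improves the constant $\sqrt2$ in the first bound or the order of the second. Thus one robust design is both certified and quadratically accurate on exciting data, and it keeps the best possible rate when the data cover little more than the optimal trajectory. Section~\ref{sec:ext} treats fixed weights and output constraints.

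Three ingredients are borrowed. Comparing a valid upper bound with its value at the optimal decision is the pessimism argument of offline reinforcement learning \cite{jin}. Optimizing a weight through a perspective function is familiar from scaled regression \cite{sun}. The reformulations adapt robust least squares \cite{elghaoui,huang}. The additional step behind the quadratic rate is to show that a nearly tight certificate forces all predictions in the uncertainty set to be close to the true response.

Section~\ref{sec:pre} recalls robust DeePC. Section~\ref{sec:main} proves the performance guarantees, and Section~\ref{sec:tra} gives conic reformulations. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:ext} the extensions, and Section~\ref{sec:con} the conclusions.

\section*{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. Vertical stacking is written $\col(\cdot)$, entrywise absolute values are written $|\cdot|$, and $\mathbf 1$ is the all-ones vector. The block Hankel matrix of depth $L$ of a signal $u$ is $\mathscr H_L(u)$. A minimum over the empty set is $+\infty$.

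\section{Data-Enabled Predictive Control}\label{sec:pre}

\subsection{Preliminaries on Data-Driven Prediction}

Let the unknown linear time-invariant system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t
\end{equation}
be observable, with $m$ inputs and $p$ outputs. Fix a horizon $N\ge1$ and a length $\Tini\ge1$ no smaller than the lag, that is, the observability index. Let $\mathscr B$ be the linear space of initial trajectories $w_{\rm ini}=\col(u_{\rm ini},y_{\rm ini})$ of length $\Tini$. An initial trajectory and the next $N$ inputs $u$ determine the next $N$ outputs \cite{markovsky}:
\begin{equation}\label{eq:arx}
y=Kw_{\rm ini}+\mathcal T_Nu .
\end{equation}
Here $\mathcal T_N$ is the block Toeplitz matrix of the impulse response, and $K$ is unique on $\mathscr B$.

The perfect data consist of the current initial trajectory $\bar w_{\rm ini}\in\mathscr B$ and a matrix $\col(\bar Z_{\rm P},\bar U_{\rm F},\bar Y_{\rm F})$, where $\bar Z_{\rm P}=\col(\bar U_{\rm P},\bar Y_{\rm P})$. Its columns are trajectories of length $\Tini+N$, split into past and future. This covers Hankel, Page, and trajectory matrices. By \eqref{eq:arx},
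\begin{equation}\label{eq:data}
\bar Y_{\rm F}=K\bar Z_{\rm P}+\mathcal T_N\bar U_{\rm F}.
\end{equation}
We say that the \emph{rank condition} holds if the columns span all trajectories of this length. For a controllable system, a sufficiently persistently exciting input ensures this \cite{willems}. We assume the rank condition only where stated.

Given $R\succ0$, $Q\succeq0$, and a reference $r$, the true cost of an input $u$ is $c(u)=\|\zeta(u)\|^2$, where
\[
\zeta(u)=\col\big(R^{1/2}u,\;Q^{1/2}(K\bar w_{\rm ini}+\mathcal T_Nu-r)\big).
\]
We have $\zeta(u+v)=\zeta(u)+Mv$ with the injective matrix $M=\col(R^{1/2},Q^{1/2}\mathcal T_N)$.

\subsection{Review of Robust DeePC}

The controller knows a compact convex set $\mathcal D$ and affine maps $Z_{\rm P}(\xi)$, $U_{\rm F}(\xi)$, $Y_{\rm F}(\xi)$, $w_{\rm ini}(\xi)$. Their values at $\xi=0$ are the recorded data and carry a hat. The following assumption of \cite{huang} is in force throughout.

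\begin{assumption}\label{as:D}
At some $\bar\xi\in\mathcal D$, these maps equal the perfect data.
\end{assumption}

Fix a base weight $\Lambda=\diag(\lambda_uI,\lambda_yI)\succ0$, and define the slack residual and the future residual by
\begin{align*}
s(g,\xi)&=\Lambda^{1/2}\big(Z_{\rm P}(\xi)g-w_{\rm ini}(\xi)\big),\\
f(g,\xi)&=\col\big(R^{1/2}U_{\rm F}(\xi)g,\;Q^{1/2}(Y_{\rm F}(\xi)g-r)\big).
\end{align*}
We write $z(g,\xi)=\col(s(g,\xi),f(g,\xi))=H(\xi)g-b(\xi)$. Robust DeePC with slack weight $\lambda\Lambda$ is the problem
\begin{equation}\label{eq:rdeepc}
\copt(\lambda)=\min_{g\in\mathcal G}\max_{\xi\in\mathcal D}\;\|f(g,\xi)\|^2+\lambda\|s(g,\xi)\|^2 .
\end{equation}
In \cite{huang}, the set $\mathcal G$ requires $(U_{\rm F}(\xi)g,Y_{\rm F}(\xi)g)$ to lie in a polyhedron $\mathcal C$ for all $\xi\in\mathcal D$. A minimizer $g^\star$ gives the command $u^\star=\hat U_{\rm F}g^\star$, which is applied for all $N$ steps. The system receives an input $u_{\rm sys}$ with $\|u_{\rm sys}-\bar U_{\rm F}g^\star\|\le\eta_p$, and $\creal=c(u_{\rm sys})$.

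For $\lambda=1$ and $\Lambda\succeq K^\top QK$, and under the rank condition, \cite[Thm.~III.1]{huang} and its proof give
\begin{equation}\label{eq:old}
\sqrt{\creal}\le2\sqrt{\copt}+\eta_p\big(\sqrt2\|R^{1/2}\|+\|Q^{1/2}\mathcal T_N\|\big).
\end{equation}
For $\eta_p=0$, \cite[Cor.~III.2]{huang} gives $\creal\le2\copt$.

\section{Self-Tuned Robust DeePC}\label{sec:main}

\subsection{A Sharp Certificate for Every Weight}

Let $\kappa$ be the smallest number such that
\[
\|Kw\|_Q^2\le\kappa\|w\|_\Lambda^2\qquad\text{for all }w\in\mathscr B .
\]
The condition $\Lambda\succeq K^\top QK$ implies $\kappa\le1$. By \eqref{eq:data},
\[
f(g,\bar\xi)-\zeta(\bar U_{\rm F}g)=\col\big(0,\,Q^{1/2}K(\bar Z_{\rm P}g-\bar w_{\rm ini})\big).
\]
This identity also underlies \eqref{eq:old}. Since $\bar Z_{\rm P}g-\bar w_{\rm ini}\in\mathscr B$, it yields
\begin{equation}\label{eq:key}
\|f(g,\bar\xi)-\zeta(\bar U_{\rm F}g)\|\le\sqrt\kappa\,\|s(g,\bar\xi)\|\quad\text{for all }g .
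\end{equation}

\begin{proposition}\label{prop:cert}
Under Assumption~\ref{as:D}, for every $\lambda>0$ and every $\mathcal G$, each minimizer of \eqref{eq:rdeepc} satisfies
\begin{equation}\label{eq:cert}
\sqrt{\creal}\le\sqrt{(1+\kappa/\lambda)\,\copt(\lambda)}+\eta_p\|M\| .
\end{equation}
For any system and weights with $\kappa>0$, neither $1+\kappa/\lambda$ nor $\|M\|$ can be replaced by a smaller constant.
\end{proposition}

\begin{proof}
By \eqref{eq:key},
\[
\|\zeta(u_{\rm sys})\|\le\|f(g^\star,\bar\xi)\|+\sqrt\kappa\|s(g^\star,\bar\xi)\|+\eta_p\|M\| ,
\]
and the Cauchy--Schwarz inequality gives \eqref{eq:cert}.

For sharpness, take $\mathcal D=\{0\}$, $r=0$, and data satisfying the rank condition. First let $\mathcal C$ force $u=0$, let $\eta_p=0$, and choose $\bar w_{\rm ini}$ with $\|\bar w_{\rm ini}\|_\Lambda=1$ and $\|K\bar w_{\rm ini}\|_Q^2=\kappa$. Then $\creal=\kappa$. A vector $g$ with $\bar U_{\rm F}g=0$ and $\bar Z_{\rm P}g=\frac{\lambda}{\lambda+\kappa}\bar w_{\rm ini}$ has objective value $\kappa/(1+\kappa/\lambda)$, so \eqref{eq:cert} is an equality. Next take $\bar w_{\rm ini}=0$ and no constraints. Then $g^\star=0$ is optimal and $\copt=0$. A disturbance of norm $\eta_p$ along a top right singular vector of $M$ gives equality.
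\end{proof}

For $\lambda=1$ and $\kappa\le1$, both coefficients in \eqref{eq:cert} are smaller than those in \eqref{eq:old}. The factor $1+\kappa/\lambda$ tends to one as $\lambda$ grows, but $\copt(\lambda)$ is nondecreasing and may diverge. We therefore minimize the product.

\subsection{Letting the Problem Choose the Weight}

Suppose that $\kappa\le1$ and substitute $\theta=1/(1+\lambda)$, so that $1+1/\lambda=1/(1-\theta)$. For an affine map $z=\col(s,f)$ on $\mathcal D$, define
\[
\mathcal N(z)=\inf_{0<\theta<1}\max_{\xi\in\mathcal D}\left(\frac{\|f(\xi)\|^2}{1-\theta}+\frac{\|s(\xi)\|^2}{\theta}\right)^{1/2}.
\]

\begin{lemma}\label{lem:norm}
The functional $\mathcal N$ is a norm, and
\begin{gather}
\max_{\mathcal D}(\|f\|+\|s\|)\le\mathcal N(z)\le\max_{\mathcal D}\|f\|+\max_{\mathcal D}\|s\|,\label{eq:N1}\\
\mathcal N(z)\le\sqrt2\max_{\mathcal D}\|z\|.\label{eq:N2}
\end{gather}
\end{lemma}

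\begin{proof}
For $a_1,a_2\ge0$, the infimum of $a_1^2/(1-\theta)+a_2^2/\theta$ is $(a_1+a_2)^2$. This gives \eqref{eq:N1}, and $\theta=1/2$ gives \eqref{eq:N2}. The function $\|x\|^2/\theta$ is jointly convex in $(x,\theta)$. Maximizing over $\xi$ and then minimizing over $\theta$ preserve convexity, so $\{\mathcal N\le1\}$ is convex. Since $\mathcal N$ is absolutely homogeneous, and positive definite by \eqref{eq:N1}, it is a norm.
\end{proof}

Fix any $\xi_0\in\mathcal D$ and put
\begin{align*}
V(g)&=\mathcal N(z(g,\cdot)),\\
E(g)&=\max_{\xi\in\mathcal D}\big\|\col\big(s(g,\xi),\,f(g,\xi)-f(g,\xi_0)\big)\big\| .
\end{align*}
\emph{Self-tuned robust DeePC} is the convex problem
\begin{equation}\label{eq:tuned}
\min_{g\in\mathcal G}\;V(g)+\mu E(g),\qquad\mu\in\{0,1\}.
\end{equation}
Its certificate is $\ccert=V(g^\star)^2$, where $g^\star$ is any minimizer. For $\mu=0$, the only change to \eqref{eq:rdeepc} is the choice of the weight:
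\[
\ccert=\inf_{\lambda>0}(1+1/\lambda)\,\copt(\lambda)\le2\copt(1).
\]
The choice $\mu=1$ also penalizes the slack and the spread of the predictions. If $\mathcal G$ is a nonempty polyhedron, then \eqref{eq:rdeepc} and \eqref{eq:tuned} have minimizers. Indeed, each amounts to minimizing a norm over an affine image of $\mathcal G$ in a finite-dimensional space, and this image is closed.

By \eqref{eq:key} and \eqref{eq:N1}, the condition $\kappa\le1$ implies
\begin{equation}\label{eq:valid}
\sqrt{c(\bar U_{\rm F}g)}\le V(g)\qquad\text{for all }g .
\end{equation}
Hence $\sqrt{\creal}\le\sqrt{\ccert}+\eta_p\|M\|$ for every $\mathcal G$.

\subsection{Performance Guarantees Relative to the True Optimum}

We compare with the model-based optimum in the following setting.

\begin{assumption}\label{as:U}
The inputs are exact, that is, $\hat U_{\rm F}=\bar U_{\rm F}$ and $\eta_p=0$. Moreover, $\mathcal G=\{g\mid\hat U_{\rm F}g\in\mathcal U\}$ for a nonempty polyhedron $\mathcal U\subseteq\mathbb R^{mN}$.
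\end{assumption}

This $\mathcal G$ is the set of \cite{huang} if there are no constraints, or if only the inputs are constrained and $U_{\rm F}(\xi)$ is constant. Let $u^\circ$ minimize $c$ over $\mathcal U$. Define $J$ and the \emph{regret} by
\[
J=\sqrt{c(u^\circ)},\qquad\Reg=\creal-J^2 .
\]

Two numbers describe the quality of the data. With $\Delta_H(\xi)=H(\xi)-H(\bar\xi)$ and $\Delta_b(\xi)=b(\xi)-b(\bar\xi)$, let
\begin{align}
\omega(u)&=\min_{\substack{\bar Z_{\rm P}g=\bar w_{\rm ini}\\ \bar U_{\rm F}g=u}}\;\max_{\xi\in\mathcal D}\|\Delta_H(\xi)g-\Delta_b(\xi)\|,\label{eq:omega}\\
\beta&=\sup_{v\ne0}\;\min_{\substack{\bar Z_{\rm P}h=0\\ \bar U_{\rm F}h=v}}\;\max_{\xi\in\mathcal D}\frac{\|\Delta_H(\xi)h\|}{\|Mv\|},\label{eq:beta}
\end{align}
and write $\omega=\omega(u^\circ)$. By the closedness argument above, the minima over $g$ and $h$ are attained when their constraints are feasible.

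The number $\omega$ is finite as soon as the optimal trajectory lies in the span of the perfect data. The number $\beta$ involves every input direction and may be infinite. If
\begin{equation}\label{eq:eps}
\big\|[\Delta_H(\xi)\;\;\Delta_b(\xi)]\big\|\le\epsilon\qquad\text{for all }\xi\in\mathcal D,
\end{equation}
then $\omega\le\epsilon\sqrt{1+\|g\|^2}$ for every $g$ that represents the optimal trajectory. For fixed perfect data satisfying the rank condition, both $\omega$ and $\beta$ are $O(\epsilon)$. Finally, set
\[
\Psi(J,\omega,\beta)=\omega^2+\min\{J\omega,\;\beta^2J^2\},
\]
where the minimum is $J\omega$ if $\beta=\infty$.

One more constant tells us when the penalty $E$ can be omitted. Let $S(g)=\max_{\xi\in\mathcal D}\|s(g,\xi)\|$. Let $\delta$ be the smallest constant such that
\[
\|f(g,\xi)-f(g,\xi')\|\le\delta S(g)\quad\text{for all }g\text{ and }\xi,\xi'\in\mathcal D,
\]
with $\delta=\infty$ if there is none. It depends only on quantities known to the controller. Put $\vartheta=\sqrt\kappa+\delta$. If $\vartheta<\infty$, then \eqref{eq:key} gives
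\begin{equation}\label{eq:dom}
\|f(g,\xi)-\zeta(\bar U_{\rm F}g)\|\le\vartheta S(g)\quad\text{for all }g\text{ and }\xi\in\mathcal D .
\end{equation}
Replacing $\Lambda$ by $\alpha^2\Lambda$ with $\alpha\ge1$ divides $\vartheta$ by $\alpha$, and multiplies $\omega$ and $\beta$ by at most $\alpha$. Section~\ref{sec:tra} bounds $\delta$ for standard uncertainty sets.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:D} and~\ref{as:U} hold, with $\kappa\le1$ and $\omega<\infty$. Put $\gamma=\sqrt2+2\mu$. Every minimizer of \eqref{eq:tuned} satisfies
\begin{equation}\label{eq:oracle}
J\le\sqrt{\creal}\le\sqrt{\ccert}\le J+\gamma\omega .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $\mu=0$ and $\vartheta\le1/2$, then $\Reg\le12\,\Psi(J,\omega,\beta)$;
\item[(b)] if $\mu=1$, then $\Reg\le272\,\Psi(J,\omega,\beta)$, with no condition on $\vartheta$.
\end{enumerate}
\end{theorem}

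The proof uses the following lemma. It says that if all predictions are close to the true response and the regret is large, then one feasible direction improves all of them at once.

\begin{lemma}\label{lem:dir}
Let Assumptions~\ref{as:D} and~\ref{as:U} hold and $\beta<\infty$. Suppose that $g\in\mathcal G$, that $u=\bar U_{\rm F}g\ne u^\circ$, and that $\|f(g,\xi)-\zeta(u)\|\le e$ on $\mathcal D$. Then there are $h$ and $d\ne0$ such that $g+th\in\mathcal G$ for $t\in[0,1]$ and, for all $\xi\in\mathcal D$,
\begin{gather}
\|H(\xi)h-\col(0,d)\|\le\beta\|d\|,\label{eq:dir1}\\
f(g,\xi)^\top d\le-\big(\sqrt{c(u)-J^2}-e\big)\|d\| .\label{eq:dir2}
\end{gather}
\end{lemma}

\begin{proof}
Let $v=u^\circ-u$ and $d=Mv$, and let $h$ attain the minimum in \eqref{eq:beta} for this $v$. Then $g+th\in\mathcal G$ because $\mathcal U$ is convex. By \eqref{eq:data}, $H(\bar\xi)h=\col(0,d)$, which gives \eqref{eq:dir1}. Since $\zeta(u)+d=\zeta(u^\circ)$,
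\[
-2\zeta(u)^\top d=c(u)-J^2+\|d\|^2\ge2\sqrt{c(u)-J^2}\,\|d\| .
\]
Replacing $\zeta(u)$ by $f(g,\xi)$ changes the inner product by at most $e\|d\|$, which gives \eqref{eq:dir2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: comparison with the optimal trajectory.} Let $g^\circ$ attain $\omega(u^\circ)$. Then $g^\circ\in\mathcal G$ and $z(g^\circ,\bar\xi)=\col(0,\zeta(u^\circ))$, so
\begin{equation}\label{eq:gcirc}
\|z(g^\circ,\xi)-\col(0,\zeta(u^\circ))\|\le\omega\qquad\text{on }\mathcal D .
\end{equation}
By \eqref{eq:N1}, the constant map $\col(0,\zeta(u^\circ))$ has $\mathcal N$-norm $J$. The triangle inequality and \eqref{eq:N2} give $V(g^\circ)\le J+\sqrt2\omega$. Applying \eqref{eq:gcirc} at $\xi$ and at $\xi_0$ gives $E(g^\circ)\le2\omega$. Write $V^\star=V(g^\star)$. Since $u^\star\in\mathcal U$, optimality and \eqref{eq:valid} yield
\begin{equation}\label{eq:chain}
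J\le\|\zeta(u^\star)\|\le V^\star\le V^\star+\mu E(g^\star)\le J+\gamma\omega .
\end{equation}
This proves \eqref{eq:oracle}.

\emph{Step 2: all predictions are accurate.} We claim that
\begin{equation}\label{eq:acc}
\|f(g^\star,\xi)-\zeta(u^\star)\|\le e_0\,\omega\qquad\text{on }\mathcal D,
\end{equation}
with $e_0=\gamma$ in case (a) and $e_0=(1+\sqrt2)\gamma$ in case (b).

In case (a), evaluate the lower bound in \eqref{eq:N1} at a point where $\|s(g^\star,\xi)\|=S(g^\star)$. With \eqref{eq:dom}, this gives
\[
V^\star\ge J+(1-\vartheta)S(g^\star).
\]
By \eqref{eq:chain}, $\vartheta S(g^\star)\le(1-\vartheta)S(g^\star)\le\gamma\omega$. Now \eqref{eq:acc} follows from \eqref{eq:dom}.

In case (b), \eqref{eq:chain} gives $E(g^\star)\le\gamma\omega$. Omitting the argument $g^\star$ and using \eqref{eq:key}, we obtain
\begin{align*}
\|f(\xi)-\zeta(u^\star)\|&\le\|f(\xi)-f(\xi_0)\|\\
&\quad+\|f(\bar\xi)-f(\xi_0)\|+\|s(\bar\xi)\|\\
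&\le(1+\sqrt2)E(g^\star),
\end{align*}
which proves \eqref{eq:acc}.

\emph{Step 3: first-order optimality.} We show that if $\beta<\infty$, then
\begin{equation}\label{eq:fast}
\sqrt{\Reg}\le e_0\omega+\gamma\beta(J+\gamma\omega).
\end{equation}
Let $a=\sqrt{\Reg}-e_0\omega$. We may assume $a>0$, so that $u^\star\ne u^\circ$ and $V^\star>0$. Take $h$ and $d$ from Lemma~\ref{lem:dir}, applied with $g=g^\star$ and $e=e_0\omega$. For small $t>0$, the number $q_t=2ta\|d\|-t^2\|d\|^2$ is positive. By \eqref{eq:dir2},
\[
\|f(g^\star,\xi)+td\|^2\le\|f(g^\star,\xi)\|^2-q_t\qquad\text{on }\mathcal D .
\]
Let $z_t=z(g^\star,\cdot)+t\col(0,d)$. Since $1/(1-\theta)\ge1$ for every $\theta\in(0,1)$,
\begin{equation}\label{eq:dec}
\mathcal N(z_t)^2\le(V^\star)^2-q_t .
\end{equation}
On the other hand, \eqref{eq:dir1} and \eqref{eq:N2} give
\[
V(g^\star+th)\le\mathcal N(z_t)+\sqrt2\,t\beta\|d\| .
\]
Applying \eqref{eq:dir1} at $\xi$ and at $\xi_0$ gives
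\[
E(g^\star+th)\le E(g^\star)+2t\beta\|d\| .
\]
Since $g^\star$ is optimal and $g^\star+th$ is feasible, we conclude that $V^\star-\gamma t\beta\|d\|\le\mathcal N(z_t)$. The left side is positive for small $t$. Squaring and using \eqref{eq:dec} yields
\[
2ta\|d\|-t^2\|d\|^2\le2\gamma t\beta\|d\|V^\star .
\]
Divide by $2t\|d\|$ and let $t\downarrow0$ to get $a\le\gamma\beta V^\star$. Together with \eqref{eq:chain}, this proves \eqref{eq:fast}.

\emph{Step 4: combining the bounds.} If $\beta=\infty$, $J\le\omega$, or $J\omega\le\beta^2J^2$, then $J\omega\le\Psi$. In that case \eqref{eq:oracle} gives $\Reg\le(2\gamma+\gamma^2)\Psi$. This is at most $5\Psi$ in case (a) and $19\Psi$ in case (b).

Otherwise $\omega<J$, $\beta<1$, and $\Psi=\omega^2+\beta^2J^2$. Hence $\beta\omega\le\min\{\omega,\beta J\}$. In both cases $0\le e_0-\gamma\le\gamma^2$, so \eqref{eq:fast} gives
\begin{align*}
\sqrt{\Reg}&\le e_0\omega+\gamma\beta J+\gamma^2\min\{\omega,\beta J\}\\
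&\le\tfrac12(e_0+\gamma+\gamma^2)(\omega+\beta J).
\end{align*}
Therefore $\Reg\le\frac12(e_0+\gamma+\gamma^2)^2\Psi$. The constant is $6+4\sqrt2<12$ in case (a), and $136+96\sqrt2<272$ in case (b).
\end{proof}

The constants in Theorem~\ref{thm:main} do not depend on the system, the horizons, the data length, or the shape of $\mathcal D$. For $\omega\le J$, the bound has two regimes. It is of order $J\omega$ when $\beta^2\ge\omega/J$, however poorly the other input directions are excited. It is of order $\omega^2+\beta^2J^2$ when $\beta^2\le\omega/J$. In particular, it is $O(\epsilon^2)$ under \eqref{eq:eps} for fixed perfect data satisfying the rank condition.

\section{Tractable Reformulations for Self-Tuned Robust DeePC}\label{sec:tra}

We now go through the uncertainty geometries of \cite{huang}. Write $\hat f=f(g,0)$ and $\hat s=s(g,0)$, and take $\xi_0=0$. Then $E(g)$ is the worst-case norm of the residual $z(g,\xi)$ with its nominal block $\hat f$ removed. The reformulations in \cite[Sec.~IV]{huang} apply to it directly, so it remains to treat $V$ and $\delta$.

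\subsection{Unstructured and Column-wise Uncertainties}

Let the uncertain parameter be a matrix $\Delta$, with
\[
[H(\Delta)\;\;b(\Delta)]=[H(0)\;\;b(0)]+\diag(\alpha I,I)\,\Delta ,
\]
where $\alpha>0$ acts on the slack rows. The sets in \cite{huang} have $\alpha=1$. A general $\alpha$ arises when $\Lambda$ is multiplied by $\alpha^2$ and the set of unweighted data is kept fixed.

In the unstructured case, $\|\Delta\|_F\le\rho$, and we put $\varrho(g)=\rho\sqrt{1+\|g\|^2}$. In the column-wise case, the column norms of $\Delta$ are bounded by the entries of $\col(\rho_A,\rho_b)$, and we put $\varrho(g)=\rho_A^\top|g|+\rho_b$.

\begin{proposition}\label{prop:ball}
In both cases, $\delta\le2/\alpha$ and
\begin{equation}\label{eq:socp}
V(g)=\|\hat f\|+\|\hat s\|+\sqrt{1+\alpha^2}\,\varrho(g).
\end{equation}
\end{proposition}

\begin{proof}
The vector $\col(e_s,e_f)=\Delta\col(g,-1)$ ranges over the whole Euclidean ball of radius $\varrho=\varrho(g)$, as rank-one choices of $\Delta$ show. We have $s=\hat s+\alpha e_s$ and $f=\hat f+e_f$. Hence $S(g)\ge\alpha\varrho$, and $\delta\le2/\alpha$ follows.

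Let $W$ be the right side of \eqref{eq:socp}. The maximum of $\|f\|+\|s\|$ over the ball is $W$, so $V(g)\ge W$ by \eqref{eq:N1}. If $\varrho=0$, then \eqref{eq:N1} gives equality. Otherwise, let $x=\varrho/\sqrt{1+\alpha^2}$ and $\theta=(\|\hat s\|+\alpha^2x)/W$, so that $1-\theta=(\|\hat f\|+x)/W$. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\|f\|^2}{1-\theta}+\frac{\|s\|^2}{\theta}
&\le W\Big(\|\hat f\|+\frac{\|e_f\|^2}{x}+\|\hat s\|+\frac{\|e_s\|^2}{x}\Big)\\
&\le W^2 .\qedhere
\end{align*}
\end{proof}

Thus \eqref{eq:tuned} is a second-order cone program under Assumption~\ref{as:U}. For $\mu=0$ it has the unsquared form used in \cite{kernel}, with explicit coefficients. If $\kappa\le1$ at $\alpha=1$, then $\alpha=6$ ensures $\vartheta\le1/2$.

\subsection{Interval and Structured Uncertainties}

Suppose first that the entries of $[H\;\;b]$ vary independently in symmetric intervals around their recorded values. Collect the radii in a matrix $\col(\Gamma_s,\Gamma_f)$. The two blocks can then be maximized separately, so the bounds in \eqref{eq:N1} coincide. With $\tilde g=\col(|g|,1)$,
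\[
V(g)=\big\||\hat f|+\Gamma_f\tilde g\big\|+\big\||\hat s|+\Gamma_s\tilde g\big\| ,
\]
which is again second-order cone representable.

Suppose next that $\mathcal D=\{\xi\mid\|\xi\|\le\rho\}$ with $\rho>0$, and write $z(g,\xi)=\hat z(g)+F(g)\xi$. This includes Hankel-structured noise. The S-lemma and a Schur complement \cite[App.~A.5.5, B.2]{boyd} show that $V(g)^2$ is the infimum of $\tau$ over $\nu\ge0$ and $\theta\in(0,1)$ subject to
\[
\begin{bmatrix}
\tau-\nu\rho^2&0&\hat z(g)^\top\\
0&\nu I&F(g)^\top\\
\hat z(g)&F(g)&\diag(\theta I,(1-\theta)I)
\end{bmatrix}\succeq0 .
\]
This is the matrix inequality of \cite[Sec.~IV-D]{huang} with its last block changed. It is jointly affine in $(g,\tau,\nu,\theta)$, so tuning the weight costs one scalar variable.

For output noise, $\delta$ has a bound that is independent of the noise level and the data length.

\begin{proposition}\label{prop:shift}
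Suppose that only the outputs are uncertain and that one of the following holds:
\begin{enumerate}
\item[(a)] the entries of $Y_{\rm P}$, $Y_{\rm F}$, and $y_{\rm ini}$ vary independently in symmetric intervals around their recorded values, with radii that depend only on the output channel;
\item[(b)] $\col(Y_{\rm P},Y_{\rm F})=\mathscr H_{\Tini+N}(\hat y^{\rm d}+\xi_1)$ and $y_{\rm ini}=\hat y_{\rm ini}+\alpha'\xi_2$, where $\hat y^{\rm d}$ is the recorded output sequence, $\alpha'\ge0$, and $\|\col(\xi_1,\xi_2)\|\le\rho$.
\end{enumerate}
Then $\delta\le2\sqrt{\lceil N/\Tini\rceil\,\|Q\|/\lambda_y}$.
\end{proposition}

\begin{proof}
Since $\mathcal D=-\mathcal D$, the vector $s(g,\xi)-\hat s=\frac12(s(g,\xi)-s(g,-\xi))$ has norm at most $S(g)$. Split the $N$ future steps into $\lceil N/\Tini\rceil$ windows of length at most $\Tini$, and fix one window and one $\xi\in\mathcal D$.

There is a $\xi'\in\mathcal D$ that leaves $y_{\rm ini}$ unperturbed and reproduces, in the first block rows of $Y_{\rm P}$, the perturbation of $Y_{\rm F}$ on that window. In case (a), copy the rows. In case (b), shift $\xi_1$ and pad it with zeros. Hence $(Y_{\rm F}(\xi)-\hat Y_{\rm F})g$ has norm at most $S(g)/\sqrt{\lambda_y}$ on each window. Summing squares gives
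\[
\|f(g,\xi)-\hat f\|^2\le\lceil N/\Tini\rceil\,\|Q\|\,S(g)^2/\lambda_y ,
\]
and the triangle inequality completes the proof.
\end{proof}

\section{Limits on the Performance of Any Open-Loop Controller}\label{sec:lower}

An \emph{instance} consists of a system \eqref{eq:sys}, its perfect data, and the information used in \eqref{eq:tuned}, all subject to Assumptions~\ref{as:D} and~\ref{as:U}. This information comprises the affine data maps, $\mathcal D$, $Q$, $R$, $\Lambda$, $r$, and $\mathcal U$. An \emph{open-loop controller} is any map from this information to an input in $\mathcal U$. It may identify a model or exploit time invariance, and it need not be tractable.

\begin{theorem}\label{thm:lower}
The following hold for every open-loop controller.
\begin{enumerate}
\item[(a)] For every $\gamma'\in[0,\sqrt2)$, there is an instance with $\kappa\le1$ on which $\sqrt{\creal}>J+\gamma'\omega$.
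\item[(b)] Let $\Tini,N\ge1$, $J_0,\omega_0>0$, and $\beta_0\in[0,\infty]$. There is an unconstrained single-input single-output instance with Hankel data, $\vartheta\le1/2$, $J\le J_0$, $\omega\le\omega_0$, and $\beta\le\beta_0$, on which
\[
\Reg\ge\Psi(J_0,\omega_0,\beta_0)/44 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
Fix $\Tini,N\ge1$, $J_0,\omega_0>0$, and $\beta_0\in[0,\infty]$, and let $\Psi_0=\Psi(J_0,\omega_0,\beta_0)$. Consider all instances with $\kappa\le1$, $J\le J_0$, $\omega\le\omega_0$, and $\beta\le\beta_0$. The minimax regret of open-loop controllers over this class lies between $\Psi_0/44$ and $272\Psi_0$. Problem \eqref{eq:tuned} with $\mu=1$ meets the upper bound for all these classes simultaneously.
\end{corollary}

\begin{proof}
The function $\Psi$ is nondecreasing in each argument, and $\vartheta\le1/2$ implies $\kappa\le1$. Apply Theorems~\ref{thm:main}(b) and~\ref{thm:lower}(b).
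\end{proof}

Certainty equivalence based on least squares does not have this property. Take the system $y_t=0$ with $Q=R=I$, $r\ne0$, no constraints, persistently exciting inputs, and an exactly known zero initial trajectory. Let the uncertain output data be $(1+\xi)$ times the input data, with $|\xi|\le1$. Then $u^\circ=0$ and $\omega=0$, so \eqref{eq:tuned} has zero regret. Least squares fits the recorded relation $y_t=u_t$ and leads to the input $r/2$, whose regret is $J^2/4$.

\section{Fixed Weights and Output Constraints}\label{sec:ext}

\subsection{Performance with a Fixed Weight}

The same method applies to the unmodified problem \eqref{eq:rdeepc}.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:D} and~\ref{as:U} hold, with $\vartheta\le1$, $\lambda\ge1$, and $\omega,\beta<\infty$. Then $\copt(\lambda)\le J^2+2J\omega+\lambda\omega^2$, and every minimizer of \eqref{eq:rdeepc} satisfies
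\begin{equation}\label{eq:fixed}
\sqrt{\Reg}\le(\omega+2J/\lambda)(1+\sqrt2\,\lambda\beta).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{corollary}\label{cor:eps}
Fix a system, perfect data satisfying the rank condition, $Q$, $R$, $r$, $\mathcal U$, and an arbitrary base weight $\Lambda$. Consider uncertainty descriptions, indexed by $\epsilon\downarrow0$, that satisfy Assumptions~\ref{as:D} and~\ref{as:U} and \eqref{eq:eps}, with $\delta$ bounded uniformly in $\epsilon$. Then \eqref{eq:rdeepc} with $\lambda=1/\epsilon$ achieves
\[
\Reg=O(\epsilon^2),\qquad|\copt-\creal|=O(\epsilon).
\]
\end{corollary}

\begin{proof}
Problem \eqref{eq:rdeepc} is unchanged when $(\Lambda,\lambda)$ is replaced by $(\alpha^2\Lambda,\lambda/\alpha^2)$. A fixed $\alpha$ makes $\vartheta\le1$ and keeps $\omega,\beta=O(\epsilon)$. For small $\epsilon$, Theorem~\ref{thm:fixed} then gives $\Reg=O(\epsilon^2)$ and $\copt\le J^2+O(\epsilon)$. Proposition~\ref{prop:cert} gives $J^2\le\creal\le(1+O(\epsilon))\copt$.
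\end{proof}

This choice of $\lambda$ requires no bound on $K$. The next example shows that its order cannot be changed in general.

Take $y_t=y_{t-1}+u_t$ with $\Tini=N=1$, $Q=R=r=1$, $\Lambda=I$, no constraints, and an exactly known zero initial trajectory. Let the data columns, ordered as $(u_{-1},y_{-1},u_0,y_0)$, be
\[
(1,0,0,0),\quad(0,1,0,1),\quad(0,\xi,1,1),
\]
with $|\xi|\le\epsilon$ and $\bar\xi=0$. Then $\vartheta=1$, $\omega=\epsilon/2$, $\beta=\epsilon/\sqrt2$, and $c(u)=\frac12+2(u-\frac12)^2$. A minimizer of \eqref{eq:rdeepc} has the form $g^\star=(0,x,u)$, where $(x,u)$ minimizes
\[
u^2+e^2+\lambda\sigma^2,\qquad e=1-x-u,\quad\sigma=|x|+\epsilon|u| .
\]

Suppose that $u>0$. Stationarity in $u$ gives $e=u+\lambda\epsilon\sigma\ge u$. Optimality in $x$ then forces $x\ge0$ and $\lambda\sigma\ge e$. Hence $1-2u=x+\lambda\epsilon\sigma$ is at least $\lambda\epsilon^2u$. It is also at least $x+\epsilon u=\sigma\ge u/\lambda$. With $\chi=\max\{1/\lambda,\lambda\epsilon^2\}$, we obtain $u\le1/(2+\chi)$, which also holds if $u\le0$. Therefore
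\[
\Reg\ge\frac12\Big(\frac{\chi}{2+\chi}\Big)^2 .
\]
For $\chi\le1$, this matches \eqref{eq:fixed} up to a constant. In this example, a constant weight leaves a regret bounded away from zero as the noise vanishes. The rate $O(\epsilon^2)$ holds if and only if $\lambda$ is of order $1/\epsilon$.

\subsection{Output Constraints}

The set $\mathcal G$ of \cite{huang} constrains the predicted trajectories. Because of the slack, these need not include the realized trajectory. To constrain the latter, assume $Q\succ0$ and write $\mathcal C$ as
\[
a_i^\top\col\big(R^{1/2}u,\,Q^{1/2}(y-r)\big)\le\phi_i,\qquad\|a_i\|=1 .
\]
Define the convex functions
\[
G_i(g)=\max_{\xi\in\mathcal D}\big(a_i^\top f(g,\xi)+\|s(g,\xi)\|\big)-\phi_i
\]
and the set $\mathcal G_{\rm safe}=\{g\mid G_i(g)\le0\ \forall i\}$. In this subsection, $u^\circ$ minimizes $c$ subject to $a_i^\top\zeta(u)\le\phi_i$ for all $i$, and $J$ and $\omega$ refer to this input.

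\begin{proposition}\label{prop:safe}
Let Assumption~\ref{as:D} hold, with $\kappa\le1$, $\eta_p=0$, $Q\succ0$, and $\omega<\infty$. Suppose that some input $u'$ and some $\varsigma>0$ satisfy
\[
a_i^\top\zeta(u')+\sqrt2\,\omega(u')\le\phi_i-\varsigma\qquad\text{for all }i .
\]
Then $\mathcal G_{\rm safe}\ne\emptyset$. For every minimizer of $V$ over $\mathcal G_{\rm safe}$, the realized trajectory lies in $\mathcal C$, and
\[
\sqrt{\creal}\le\sqrt{\ccert}\le J+\sqrt2\,\omega\,(1+J'/\varsigma),
\]
where $J'=\sqrt{c(u')}+\sqrt2\,\omega(u')$.
\end{proposition}

\begin{proof}
By \eqref{eq:key}, $a_i^\top\zeta(\bar U_{\rm F}g)-\phi_i\le G_i(g)$, which gives constraint satisfaction. Let $g^\circ$ and $g'$ attain $\omega(u^\circ)$ and $\omega(u')$. From \eqref{eq:gcirc} and its analogue for $g'$,
\begin{align*}
G_i(g^\circ)&\le\sqrt2\omega,&V(g^\circ)&\le J+\sqrt2\omega,\\
G_i(g')&\le-\varsigma,&V(g')&\le J' .
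\end{align*}
Take $t=\sqrt2\omega/(\sqrt2\omega+\varsigma)$. By convexity, $(1-t)g^\circ+tg'$ lies in $\mathcal G_{\rm safe}$, and $V$ is at most $J+\sqrt2\omega+tJ'$ there. The claim follows from $t\le\sqrt2\omega/\varsigma$ and \eqref{eq:valid}.
\end{proof}

The linear order in $\omega$ is unavoidable here, even if $\beta=0$. Take $y_t=y_{t-1}+u_t$ with $\Tini=N=1$, $Q=R=1$, $\Lambda=I$, $r=2$, and the constraint $y\le0$. Let the offline data be exact and satisfy the rank condition. Let $u_{\rm ini}=0$, and let $y_{\rm ini}$ be known only to lie in $[-\tau,\tau]$. An open-loop controller that is safe for $y_{\rm ini}=\tau$ must choose $u\le-\tau$. If in fact $y_{\rm ini}=-\tau$, then $u=\tau$ is feasible and $\omega=2\tau$. The regret is then at least $c(-\tau)-c(\tau)\ge8\tau=4\omega$.

\section{Conclusions}\label{sec:con}

We determined the best constants in the realized-cost bound for robust DeePC and related the bound to the model-based optimum. With exact inputs, input constraints, and $\kappa\le1$, tuning the slack weight inside the optimization gives the guarantee $(J+\sqrt2\omega)^2$, whose constant is optimal. With an extra convex penalty, or when $\vartheta\le1/2$, it also attains the minimax regret up to a universal factor. Like the theorem of \cite{huang}, these results concern an input applied in open loop over one horizon. Optimality is over classes described by $(J,\omega,\beta)$, and a method that exploits the system structure may do better on a particular data set. Receding-horizon counterparts are not addressed here.

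\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the standard indistinguishability argument. Each family below presents identical information to the controller, which therefore applies the same input $u$ to all its members.

\emph{Part (a).} For $i=1,\dots,m$, let $\mathbf e_i$ be the $i$th unit vector and consider the system
\[
y_t=y_{t-1}+(2\mathbf e_i-\mathbf 1)^\top u_t .
\]
Take $\Tini=N=1$, $Q=1$, $R=m^{-2}I$, $\Lambda=I$, and any $r\ge1$. Then $\kappa=1$. Let $\mathcal U$ be the probability simplex, and let the initial trajectory be zero and exactly known. The data have $m+1$ columns:
\begin{align*}
U_{\rm P}&=0,&Y_{\rm P}(\xi)&=[-\xi^\top\;\;1],\\
U_{\rm F}&=[I_m\;\;0],&Y_{\rm F}(\xi)&=[\xi^\top\;\;1],
\end{align*}
with $\mathcal D=[-\frac12,\frac12]^m$. For system $i$, Assumption~\ref{as:D} holds with $\bar\xi=\mathbf e_i-\frac12\mathbf 1$.

For any $v\in\mathcal U$, the vector $g=\col(v,\bar\xi^\top v)$ is feasible in the definition \eqref{eq:omega} of $\omega(v)$, and
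\[
\|\Delta_H(\xi)g\|=\sqrt2\,|(\xi-\bar\xi)^\top v|\le\sqrt2 .
\]
Thus $\omega\le\sqrt2$. Choose $i$ such that $\mathbf e_i^\top u\le1/m$. The output of system $i$ is $2\mathbf e_i^\top u-1$, so $\sqrt{\creal}\ge r+1-2/m$. On the other hand, $J\le\sqrt{c(\mathbf e_i)}\le r-1+1/m$. For large $m$,
\[
\sqrt{\creal}-J\ge2-3/m>\sqrt2\gamma'\ge\gamma'\omega .
\]

\emph{Part (b), unknown sign of the gain.} Take the two static systems $y_t=\pm\tau u_t$, where $\tau\ge0$ and
\[
\tau^2=\tfrac1{20}\min\{1,\;\omega_0/J_0,\;\beta_0^2\}.
\]
Let $Q=R=I$, $\Lambda=I$, and $\|r\|=J_0$. Let the initial trajectory be zero and exactly known. With $L=\Tini+N$, the offline input has length $2L-1$ and is a unit impulse at its middle sample. Then $\col(\bar U_{\rm P},\bar U_{\rm F})$ is a permutation matrix. The recorded outputs are zero, and the uncertain output matrices range over $\|Y_{\rm P}\|\le4\tau$ and $\|Y_{\rm F}\|\le\tau$.

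Assumption~\ref{as:D} holds for both systems, and $\kappa=0$. Since $S(g)\ge4\tau\|g\|$ and $\|f(g,\xi)-f(g,\xi')\|\le2\tau\|g\|$, we have $\vartheta\le1/2$. For any $v$, the vector $h=\bar U_{\rm F}^\top v$ satisfies $\bar Z_{\rm P}h=0$, $\bar U_{\rm F}h=v$, and
\[
\|\Delta_H(\xi)h\|^2\le(16+4)\tau^2\|v\|^2 .
\]
As $\|Mv\|\ge\|v\|$, we get $\beta\le\sqrt{20}\,\tau\le\beta_0$. The optimal input is $u^\circ=\pm\tau r/(1+\tau^2)$. Hence $J^2=J_0^2/(1+\tau^2)$ and $\omega\le\sqrt{20}\,\tau^2J_0\le\omega_0$.

The average of the two realized costs is $(1+\tau^2)\|u\|^2+J_0^2\ge J_0^2$. For one of the two systems, therefore,
\begin{equation}\label{eq:lowA}
\Reg\ge\frac{\tau^2J_0^2}{1+\tau^2}\ge\frac1{21}\min\{J_0^2,\;J_0\omega_0,\;\beta_0^2J_0^2\}.
\end{equation}

\emph{Part (b), unknown sign of the initial state.} Take $y_t=2y_{t-1}+b_0u_t$ with $b_0>0$, $Q=R=I$, and $r=0$. Then $Kw_{\rm ini}=y_{-1}k$, where $k=\col(2,4,\dots,2^N)$. Let $\Lambda=4\|k\|^2I$, so that $\kappa\le1/4$. Use exact Hankel data satisfying the rank condition, which exist because the system is controllable. Then $\delta=\beta=0$ and $\vartheta\le1/2$. Let $u_{\rm ini}=0$ and
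\[
y_{\rm ini}(\xi)=\xi\col(2^{1-\Tini},\dots,2^{-1},1),\qquad|\xi|\le\tau,
\]
where now $\tau^2\|k\|^2=3\omega_0^2/64$. The two instances have $\bar\xi=\pm\tau$. For both,
\[
\omega^2\le4\|k\|^2\cdot\tfrac43\cdot(2\tau)^2=\omega_0^2 .
\]

The average of the two realized costs is at least $\tau^2\|k\|^2$. The input $\col(-2\bar\xi/b_0,0,\dots,0)$ makes all future outputs zero, so $J\le2\tau/b_0$. Since $3/64>1/22$, a large $b_0$ ensures $J\le J_0$ and, for one of the two instances,
\begin{equation}\label{eq:lowB}
\Reg\ge\omega_0^2/22 .
\end{equation}

If $\omega_0>J_0$, then $\Psi(J_0,\omega_0,\beta_0)\le2\omega_0^2$, and \eqref{eq:lowB} proves the claim. Otherwise the term $J_0^2$ can be dropped from \eqref{eq:lowA}. The larger of the bounds \eqref{eq:lowA} and \eqref{eq:lowB} is then at least $\Psi(J_0,\omega_0,\beta_0)/44$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

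Evaluate \eqref{eq:rdeepc} at the vector $g^\circ$ from \eqref{eq:gcirc}. Since $\lambda\ge1$, this gives
\[
\copt(\lambda)\le J^2+2J\omega+\lambda\omega^2 .
\]
Let $S=S(g^\star)$. By \eqref{eq:dom}, $\|f(g^\star,\xi)\|\ge\max\{J-S,0\}$, and hence $\|f(g^\star,\xi)\|^2\ge J^2-2JS$ on $\mathcal D$. At a point where $\|s(g^\star,\xi)\|=S$, we obtain $\copt(\lambda)\ge J^2-2JS+\lambda S^2$. Comparing the two bounds yields $\lambda(S^2-\omega^2)\le2J(S+\omega)$. Therefore
\[
S\le\bar S:=\omega+2J/\lambda .
\]
Moreover, $\|f(g^\star,\xi)\|\le\sqrt{\copt(\lambda)}\le J+\lambda\omega\le\lambda\bar S$. It follows that $\|\col(\lambda s,f)\|\le\sqrt2\lambda\bar S$ at $g^\star$, for all $\xi\in\mathcal D$.

If $u^\star=u^\circ$, there is nothing to prove. Otherwise, by \eqref{eq:dom}, Lemma~\ref{lem:dir} applies with $g=g^\star$ and $e=\bar S$. For each $\xi$, the objective at $g^\star+th$ is a quadratic polynomial in $t$. Its linear coefficient is
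\begin{align*}
&2f^\top d+2\col(\lambda s,f)^\top\big(H(\xi)h-\col(0,d)\big)\\
&\qquad\le2\|d\|\big(-\sqrt{\Reg}+\bar S+\sqrt2\lambda\beta\bar S\big),
\end{align*}
and its quadratic coefficient is bounded on the compact set $\mathcal D$. If \eqref{eq:fixed} failed, this upper bound would be a negative number independent of $\xi$. A small $t>0$ would then reduce the maximum over $\mathcal D$, contradicting the optimality of $g^\star$. \hfill$\square$

\end{document}
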